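\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Ld}{\mathscr{L}}
\newcommand{\At}{\mathfrak{A}}
\newcommand{\ek}{\mathbf{e}_k}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Exact Sensing Conditions for Bipartite Containment of Heterogeneous Linear Multi-agent Systems Under Attacks of Arbitrary Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Rajabinezhad, Zhang and Zuo proposed a state-feedback defense aimed at bounded bipartite containment errors under exponentially growing false data injection into actuators and distributed observers. This paper determines exactly which variables of a follower can be defended from given sensors. We assume known linear models, noise-free measurements, unconstrained inputs and unattacked local filters, together with stabilizability, detectability and solvable regulator equations. The signed digraph only has to be leader-rooted. A linear function of a follower's state can be defended against actuator attacks within a prescribed growth envelope, exponential or faster, if and only if it is strongly detectable. It can be defended against all locally bounded attacks if and only if it is strong$^*$ detectable. One fully-distributed protocol attains both limits with exponential convergence. The converses hold for all finite-dimensional controllers with locally bounded right-hand sides, including centralized and discontinuous ones. In particular, output feedback alone gives exponential output containment under every locally bounded attack, with an error bound independent of the attack. This needs no relative-degree or minimum-phase condition, although internal states that fail the detectability tests may diverge. With pre-shared keys, the messages are also differentially private against an active eavesdropper, and the error bounds do not depend on the privacy level.
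\end{abstract}

\begin{IEEEkeywords}
Cyber-physical defense, heterogeneous multi-agent systems, signed digraph, unbounded attacks, strong detectability, output feedback, differential privacy.
\end{IEEEkeywords}

\section{Introduction}

Vehicle teams, sensor networks and microgrids are commonly modeled as multi-agent systems (MASs), in which dissimilar units coordinate through local communication. When some of the interactions are antagonistic, the network is a signed digraph. With several leaders, the natural goal is then bipartite output containment: every follower tracks a combination, fixed by the graph, of the leaders' outputs and their negatives \cite{zuo18,meng17}. Heterogeneous MASs usually reach this goal in two layers. A distributed observer on the observer layer (OL) computes a reference, and a local controller on the cyber-physical layer (CPL) follows it.

Both layers are exposed to false data injection (FDI), and an attacker has no reason to keep its signal bounded. Theorem 1 of Wang, Rajabinezhad, Zhang and Zuo \cite{wang25} is our starting point. It asserts that the containment error is uniformly ultimately bounded (UUB) under exponentially growing injections into both layers. It requires the full state of every follower, a structurally balanced graph and neutrally stable leaders. More recently, Nematollahi, Khorasani and Meskin \cite{nema26} obtained asymptotic compensation of actuator attacks from partial state measurements. They allow undisclosed leader dynamics and state- and input-correlated attacks, which we do not study. However, their exogenous injections are bounded, their followers are minimum phase, and the output derivatives below the relative degree are measured.

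Funnel control \cite{irs02} offers a way past growth conditions. Barrier couplings of neighborhood errors were developed in \cite{br17} for directed leader-follower graphs and in \cite{lts22} for undirected graphs. Remark 4 of the latter observes that the uncertainty need only be bounded on compact sets. Derivative-free funnel controllers \cite{irt07,br18,lanza22,sb26} treat uncertain square systems with a strict relative degree and stable internal dynamics. These results give sufficient conditions. They do not say which sensors a defense must have.

The corresponding question for estimation is well understood. Hautus \cite{hautus83} introduced strong and strong$^*$ detectability for systems with unknown inputs, and functional versions are studied in \cite{dle25,dar26}. Unstable zeros permit invisible attacks \cite{pdb13,teix15}. Zeros and relative degrees also govern whether a constrained attack on a given system can have unbounded impact \cite{at26}. Approximate disturbance decoupling by linear measurement feedback is classical \cite{willems82}. To our knowledge, it has not been shown that Hautus' two notions are the exact limits of nonlinear feedback defense, with and without a growth envelope on the attack.

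Privacy is the second requirement in \cite{wang25}, where it is pursued with the vanishing masks of \cite{alt19}. For neutrally stable leaders, such masks disclose the initial state exactly (Proposition~\ref{prop:mask}). We therefore use differential privacy \cite{dwork06}, which was studied for consensus in \cite{noz17}. Our proof combines the Laplace mechanism with a shift-invariance argument of the kind used for masked consensus in \cite{ml26}.

This paper strengthens the main theorem of \cite{wang25} to a necessary and sufficient one. Under Assumptions~\ref{as:graph}--\ref{as:reg} and the idealizations listed in Remark~\ref{rem:model}, the contributions are as follows.

\begin{itemize}
\item We find the exact sensing conditions. Against actuator attacks within any prescribed envelope, exponential or faster, the condition is strong detectability. Against all locally bounded attacks, it is strong$^*$ detectability. Thus it matters whether an envelope is known, but not how fast it grows.

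\item A single fully-distributed protocol defends every variable that any finite-dimensional controller with a locally bounded right-hand side can defend. It differentiates no measurement. It needs neither structural balance nor neutral stability of the leaders.

\item If the followers measure their outputs, the containment error decays exponentially under every locally bounded attack on both layers, with a bound independent of the attack. If they measure their states, as in \cite{wang25}, the whole state error decays, and this can be achieved without any unattacked controller state.

\item With pre-shared keys, the entire message history is differentially private with respect to the leaders' initial states, even when the eavesdropper chooses its injections from what it hears.
\end{itemize}

Section II gives the preliminaries and states the problem. Section III presents the design and the main theorem. Section IV works out examples, and Section V concludes. The main proofs are in the Appendix.

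\section{Preliminaries and Problem Formulation}

\subsection{Graph Theory and Notation}

There are $N$ followers, indexed by $\F$, and $M$ leaders, indexed by $\Ld$. Leaders have no incoming edges. The edge from follower $j$ to follower $i$ has weight $a_{ij}\in\mathbb R$, with $a_{ii}=0$. The edge from leader $r$ to follower $i$ has weight $g_{ir}\in\mathbb R$. A zero weight means that the edge is absent. Put $\mathcal A=[a_{ij}]$, $\mathcal G=[g_{ir}]\in\mathbb R^{N\times M}$, and
\begin{gather*}
\mathcal D=\diag\Big(\sum_{j\in\F}|a_{ij}|+\sum_{r\in\Ld}|g_{ir}|\Big),\\
\Phi=\mathcal D-\mathcal A,\qquad \bar\Phi=\mathcal D-|\mathcal A|.
\end{gather*}
Absolute values and inequalities of graph matrices are entrywise. We also use the following conventions.
\begin{itemize}
\item $\mathbf 1$ is the all-ones vector, $\ek$ is the $k$th unit vector, $\otimes$ is the Kronecker product, and $\partial=d/dt$.
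\item A rational matrix is \emph{stable} if it has no finite pole in $\operatorname{Re}s\ge0$. The ring of proper stable real rational functions is $\mathcal R$.
\item For a proper rational matrix $F$, stable or not, $F[w]$ is its zero-state response to the signal $w$. Thus $(F_1F_2)[w]=F_1[F_2[w]]$.
\item Solutions are locally absolutely continuous, and differential relations hold almost everywhere.
\end{itemize}

\subsection{Problem Formulation}

The followers and the leaders obey
\begin{align}
&\dot x_i=A_ix_i+B_i(u_i+\gamma_i^a),\nonumber\\
&y_i=C_ix_i,\qquad y_i^m=C_i^mx_i, && i\in\F,\label{eq:fol}\\
&\dot x_r=Sx_r,\qquad y_r=Rx_r, && r\in\Ld.\label{eq:lead}
\end{align}
Here $y_i$ is the output to be contained, $y_i^m$ is the measurement, and $\gamma_i^a$ is the actuator attack. The setting of \cite{wang25} is $C_i^m=I$. On the OL, follower $i$ runs an attacked observer
\begin{equation}
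\dot\zeta_i=S\zeta_i+\mu_i+\gamma_i^{OL},\label{eq:obs}
\end{equation}
whose coupling term $\mu_i$ is to be designed.

\begin{assumption}\label{as:graph}
Every follower can be reached from some leader along a directed path.
\end{assumption}

\begin{assumption}\label{as:sd}
For all $i\in\F$, the pair $(A_i,B_i)$ is stabilizable and the pair $(A_i,C_i^m)$ is detectable.
\end{assumption}

\begin{assumption}\label{as:reg}
For all $i\in\F$, there are matrices $\Pi_i,\Gamma_i$ with $A_i\Pi_i+B_i\Gamma_i=\Pi_iS$ and $C_i\Pi_i=R$.
\end{assumption}

The rank condition assumed in \cite{wang25} implies Assumption~\ref{as:reg} \cite{huang04}. Hence the hypotheses of \cite{wang25} imply ours, both for $C_i^m=I$ and for $C_i^m=C_i$.

\begin{definition}[Attack classes]
The class $\At_\infty$ consists of all measurable signals on $[0,\infty)$ that are bounded on bounded intervals. An \emph{envelope} is a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$. The class $\At_\psi$ consists of the measurable signals with
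\[
\|\gamma(t)\|\le \kappa_0\big(e^t\psi(t)\big)^{\kappa_1}
\]
for some unknown $\kappa_0,\kappa_1>0$.
\end{definition}

The smallest of these classes, $\At_1$, already contains the attacks of \cite{wang25}. The next lemma collects standard graph facts.

\begin{lemma}\label{lem:graph}
Under Assumption~\ref{as:graph}, $\Phi$ and $\bar\Phi$ are nonsingular, and the following hold.
\begin{itemize}
\item[(a)] The matrix $W=[w_{ir}]=\Phi^{-1}\mathcal G$ satisfies $\sum_r|w_{ir}|\le1$.
\item[(b)] The vector $\pi=\bar\Phi^{-1}\mathbf 1$ is positive. If $v\in\mathbb R^N$ and $i$ maximizes $|v_i|/\pi_i$, then $\sgn(v_i)(\Phi v)_i\ge|v_i|/\pi_i$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $\mathcal D^{-1}|\mathcal A|$ is substochastic, and every row is linked to a row whose sum is less than one. Its spectral radius is therefore less than one. The Neumann series gives $|\Phi^{-1}|\le\bar\Phi^{-1}$ and $\pi\ge\mathcal D^{-1}\mathbf 1>0$. Since $\bar\Phi\mathbf 1=|\mathcal G|\mathbf 1$, we get $|W|\mathbf 1\le\mathbf 1$. For (b), put $\lambda=|v_i|/\pi_i$. Then $|v_j|\le\lambda\pi_j$ for all $j$, so $\sgn(v_i)(\Phi v)_i\ge\lambda(\bar\Phi\pi)_i=\lambda$.
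\end{proof}

Define the targets
\[
\zeta_i^*=\sum_{r\in\Ld}w_{ir}x_r,\qquad x_i^*=\Pi_i\zeta_i^*,\qquad y_i^*=C_ix_i^*=R\zeta_i^*.
\]
By Lemma~\ref{lem:graph}(a), $y_i^*$ lies in the convex hull $\operatorname{Co}(Y_\Ld)$ of the points $\pm y_r$, $r\in\Ld$. The neighborhood containment errors of \cite{wang25},
\[
e^s_{y_i}=\sum_{j\in\F}(a_{ij}y_j-|a_{ij}|y_i)+\sum_{r\in\Ld}(g_{ir}y_r-|g_{ir}|y_i),
\]
have the stacked form
\begin{equation}
e_y^s=-(\Phi\otimes I)(y-y^*).\label{eq:es}
\end{equation}
So the error $C_i(x_i-x_i^*)$ controls both the distance to the hull and $e_y^s$. More generally, we study $E(x_i-x_i^*)$ for an arbitrary matrix $E$. The choice $E=C_i$ is output containment, and $E=I$ concerns the entire state.

\begin{definition}[cf. \cite{hautus83,dle25,dar26}]\label{def:det}
Consider all trajectories of $\dot x=A_ix+B_iw$ with $w\in\At_\infty$. The variable $Ex_i$ is
\begin{itemize}
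\item \emph{strongly detectable} if $C_i^mx\equiv0$ implies $Ex(t)\to0$;
\item \emph{strong$^*$ detectable} if $C_i^mx(t)\to0$ implies $Ex(t)\to0$.
\end{itemize}
\end{definition}

The second property implies the first. Lemma~\ref{lem:alg} in the Appendix gives algebraic tests for both. For $E=I$ and $B_i$ of full column rank, the first says that $\left[\begin{smallmatrix}sI-A_i&-B_i\\C_i^m&0\end{smallmatrix}\right]$ has full column rank on $\operatorname{Re}s\ge0$. The second adds $\operatorname{rank}C_i^mB_i=\operatorname{rank}B_i$ \cite{hautus83}.

To state impossibility results, we need a wide class of competing defenses and a weak notion of success.

\begin{definition}[Protocol]\label{def:prot}
A \emph{protocol} is a system
\[
(\dot\omega,u)\in\mathcal P(t,\omega,y^m),
\]
where $y^m$ and $u$ collect all measurements and inputs, and the finite-dimensional state $\omega$ has $\omega(0)$ determined by $y^m(0)$. The set-valued map $\mathcal P$ is defined on a set $\Omega$, open relative to $t\ge0$, that contains all initial points. It is bounded on compact subsets of $\Omega$. These data may depend on the leaders' trajectories and on fixed values of random parameters. OL attacks are added to the derivatives of the observer components of $\omega$.

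A protocol \emph{defends $Ex_i$ against} a class $\At$ if, for each choice of the leaders' trajectories, there is $\bar b<\infty$ with the following property. For all initial states of the followers and all attacks in $\At$, every solution on an interval $[0,\tau]$, $\tau\ge0$, extends to $[0,\infty)$ within $\Omega$, and every global solution satisfies
\[
\limsup_{t\to\infty}\|E(x_i-x_i^*)\|\le\bar b.
\]
\end{definition}

This class includes centralized, adaptive, sliding-mode and funnel controllers. It excludes ideal differentiators.

\begin{definition}[Privacy, after \cite{dwork06}]\label{def:dp}
An \emph{active eavesdropper} knows the models, the graph and the design, and hears every message. It chooses its attacks causally from the messages and from its own independent randomness. We require that its strategy produce attacks in $\At_\infty$ and a unique solution that is measurable in the data. Its \emph{view} $\mathcal V$ consists of its randomness and all messages on $[0,\infty)$.

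The design is \emph{$\epsilon$-private} if, for every such eavesdropper, every event $\mathcal O$, and any two families of leader initial states $(x_r(0))$ and $(x_r'(0))$, the corresponding probabilities satisfy
\begin{equation}
\mathbb P(\mathcal V\in\mathcal O)\le e^{\epsilon\Delta}\,\mathbb P'(\mathcal V\in\mathcal O),\label{eq:dp}
\end{equation}
where $\Delta=\max_r\|x_r(0)-x_r'(0)\|_1$.
\end{definition}

\begin{problem}\label{prob}
Determine which variables $Ex_i$ can be defended against $\At_\psi$, and which against $\At_\infty$. Given $\psi$ and $\epsilon>0$, find one fully-distributed $\epsilon$-private protocol that drives all the corresponding errors to zero.
\end{problem}

\begin{remark}\label{rem:model}
As in \cite{wang25}, each follower knows its own model and $(S,R)$. Measurements are exact, inputs are unconstrained, and attacks enter only through \eqref{eq:fol} and \eqref{eq:obs}. Clocks, messages and the remaining local controller states are not altered. Those states are adaptive gains in \cite{wang25} and filters here. Proposition~\ref{prop:static} removes them when $C_i^m=I$. An attack generated by feedback is covered whenever the resulting signal is in $\At_\infty$.
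\end{remark}

We use Definition~\ref{def:dp} and shared keys, in place of the masks of \cite{wang25}, for the following reasons.

\begin{proposition}\label{prop:mask}
(a) Let $e^{St}$ be bounded for $t\in\mathbb R$. Let $h(t,x)$ be continuous in $x$, with $\|h(t,x)-x\|$ decreasing to zero in $t$ for each $x$. Then
\[
x_r(0)=\lim_{t\to\infty}e^{-St}h(t,x_r(t)).
\]
(b) Suppose that followers learn about the leaders only through messages, and that the leaders' random parameters are independent of the followers'. Suppose also that, without attacks, $y_i-y_i^*\to0$ almost surely for all initial states. Then a passive eavesdropper can generate a signal $\hat y_i$ with $\hat y_i-y_i^*\to0$ almost surely.
\end{proposition}

\begin{proof}
(a) By Dini's theorem, $h(t,x)-x\to0$ uniformly on the compact closure of the leader's trajectory. Multiply by the bounded matrix $e^{-St}$.

(b) The leaders' messages do not depend on the followers. The eavesdropper feeds them into a simulated follower network with fresh random parameters. The simulation and the true leaders have the joint law of a genuine run.
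\end{proof}

The leaders and the vanishing masks of \cite{wang25} satisfy the hypotheses of (a). Part (b) contradicts \eqref{eq:dp} for any two leader families whose targets $y_i^*$ do not approach each other. Exact and private containment therefore needs some shared secret.

\section{Fully-distributed Private Bilayer Defense Design}

We first design the observer, then the local controller, and then state the main result. Fix a smooth, odd, nondecreasing function $\beta:(-1,1)\to\mathbb R$ that vanishes on $[-\frac12,\frac12]$ and tends to $+\infty$ at $1$. For instance, take
\[
\beta(\sigma)=\frac{\sigma}{1-\sigma^2}\exp\Big(\frac{-1}{4\sigma^2-1}\Big)\quad\text{for }|\sigma|>\tfrac12 .
\]
On vectors, $\beta$ acts componentwise.

\subsection{Observer Layer}

Each agent $j\in\F\cup\Ld$ shares a constant key $k_j$ with its out-neighbors. Followers and leaders transmit, respectively,
\begin{equation}
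\breve\zeta_j=\zeta_j+e^{St}k_j,\qquad \breve x_r=x_r+e^{St}k_r.\label{eq:mask}
\end{equation}
All coordinates of the keys and of the initial states $\zeta_i(0)$ are drawn independently from the density $(2\varsigma)^{-1}e^{-|\cdot|/\varsigma}$, where $\varsigma>0$. Follower $i$ removes the masks and applies a funnel coupling in the manner of \cite{br17,lts22}:
\begin{align}
\xi_i&=\sum_{j\in\F}(a_{ij}\zeta_j-|a_{ij}|\zeta_i)+\sum_{r\in\Ld}(g_{ir}x_r-|g_{ir}|\zeta_i),\nonumber\\
\mu_i&=\beta(\varphi(t)\xi_i),\qquad \varphi(t)=\sqrt t\,e^t.\label{eq:mu}
\end{align}
Since $\varphi(0)=0$, every initial state is admissible. Since $1/\varphi$ is integrable, the effect of the initial transient on the plant will be uniformly bounded.

\subsection{Cyber-physical Layer}

We omit the follower index $i$. Choose $K$ and $J$ so that $\bar A=A+BK$ and $A_0=A-JC^m$ are Hurwitz, and put $H=\Gamma-K\Pi$. The controller is
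\begin{align}
u&=K\hat x+H\zeta-\hat\gamma,\qquad \nu=y^m-C^m\hat x,\label{eq:u}\\
\dot{\hat x}&=\bar A\hat x+BH\zeta+J\nu,\qquad \hat x(0)=0.\label{eq:xhat}
\end{align}
The compensation signal $\hat\gamma$ is built in three steps.

\emph{1) Extracting the trace of the attack.} Let $G(s)=C^m(sI-A_0)^{-1}B$. The ring $\mathcal R$ is a Euclidean domain, so matrices over it have Smith forms \cite{vid85}. Hence there are square matrices $U,V$ over $\mathcal R$, with inverses over $\mathcal R$, such that
\begin{equation}
UGV=\begin{bmatrix}\diag(b_1,\dots,b_q)&0\\0&0\end{bmatrix},\qquad b_k\neq0.\label{eq:smith}
\end{equation}
Since $G$ is strictly proper, $b_k$ has relative degree $\rho_k\ge1$. The function $\hat b_k=(s+1)^{\rho_k}b_k$ and its reciprocal are both proper. For $k\le q$, the follower computes
\begin{equation}
\eta_k=\ek^\top U\big[\nu+G[\hat\gamma]-e^{-t}\nu(0)\big].\label{eq:eta}
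\end{equation}
As in a disturbance observer, the term $G[\hat\gamma]$ removes the effect of the compensation itself. There is no algebraic loop, because $G$ is strictly proper.

\emph{2) Smoothing the trace.} We need a gain that dominates the envelope $\psi$. Given a function $L\ge1$, call a signal $f$ \emph{moderate} if, for every $\tau>0$, there is $c_\tau$ with $\|f(t)\|\le c_\tau L(t)^\tau$ for almost all $t\ge0$.

\begin{lemma}\label{lem:gain}
For every envelope $\psi$ there is a smooth nondecreasing function $L(t)\ge e^{(1+t)^2}$ such that every signal in $\At_\psi$, and every ratio $L^{(j)}/L$, is moderate.
\end{lemma}

\begin{proof}
Put $m(t)=(1+t)(1+t+\ln\psi(t))$. Take $\vartheta\in C_c^\infty(0,1)$ with $\vartheta\ge0$ and $\int\vartheta=1$, and set
\[
\ell(t)=\int_0^1\frac{\vartheta(\tau)}{m(t+\tau)}\,d\tau,\qquad \Lambda=1/\ell,\qquad L=e^\Lambda.
\]
The function $\ell$ is smooth, positive and nonincreasing. Each of its derivatives is bounded, and $\Lambda\ge m$. Since $\dot\Lambda=-\dot\ell\Lambda^2$, each $L^{(j)}/L$ is a polynomial in $\Lambda$ with bounded coefficients, and so is moderate. Finally, $e^t\psi(t)\le L(t)^{1/(1+t)}$, so every power of $e^t\psi$ is moderate.
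\end{proof}

For $\psi=1$ one may simply take $L=e^{(1+t)^2}$. Define
\[
\Theta(t,v)=L(t)v+\beta(e^tv),\qquad |v|<e^{-t}.
\]
Each $\eta_k$ is passed through the cascade
\begin{equation}
\begin{aligned}
&p_{k,0}=\eta_k,\qquad \dot p_{k,j}=\Theta(t,p_{k,j-1}-p_{k,j}),\\
&p_{k,j}(0)=0,\qquad j=1,\dots,\rho_k.
\end{aligned}\label{eq:casc}
\end{equation}
Gaining one known derivative per stage is the idea of the funnel pre-compensator \cite{br18,lanza22}. Growing gains have been used to differentiate signals with unbounded derivatives \cite{ll12}. The dead zone of $\beta$ lets one filter do both jobs. The barrier enforces accuracy under every attack. Under attacks in $\At_\psi$ it eventually switches off, and the linear term makes the derivatives accurate as well.

\begin{lemma}\label{lem:casc}
Consider \eqref{eq:casc} without the index $k$, for a locally Lipschitz input $\eta$ with $\eta(0)=0$.
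\begin{itemize}
\item[(a)] There is a unique global solution, and $|\eta-p_\rho|<\rho e^{-t}$.
\item[(b)] For $0\le j\le\rho$, the derivative $p_\rho^{(j)}$ is a known smooth function of $(t,p_{\rho-j},\dots,p_\rho)$, and $p_\rho^{(j)}(0)=0$.
\item[(c)] If $\eta\in W^{\rho,\infty}_{\rm loc}$ and $\eta,\dots,\eta^{(\rho)}$ are moderate, then $(\eta-p_\rho)^{(j)}=O(e^{-t})$ for $0\le j<\rho$.
\end{itemize}
\end{lemma}

The proof is in the Appendix.

\emph{3) Canceling the smoothed trace.} Set
\begin{equation}
\hat\gamma=\sum_{k=1}^q\big(V\ek\,\hat b_k^{-1}\big)\big[(\partial+1)^{\rho_k}p_{k,\rho_k}\big].\label{eq:ghat}
\end{equation}
By Lemma~\ref{lem:casc}(b), the derivatives in \eqref{eq:ghat} are evaluated algebraically. The design uses no global information about the graph, and it does not depend on $E$.

\subsection{Main Result}

Put $\varrho_i=1+\|x_i(0)\|+\max_r\|x_r(0)\|$.

\begin{theorem}\label{thm}
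Let Assumptions~\ref{as:graph}--\ref{as:reg} hold, fix an envelope $\psi$, and apply the protocol \eqref{eq:mask}--\eqref{eq:ghat} to the MAS \eqref{eq:fol}--\eqref{eq:obs}. For all initial states, all keys and all attacks in $\At_\infty$, the closed loop has a unique global solution.

For every follower $i$ and matrix $E$ there are constants $c,\alpha>0$, independent of the attacks, the initial states and the keys, for which the following hold.
\begin{itemize}
\item[(i)] \emph{Attacks of arbitrary growth.} If $Ex_i$ is strong$^*$ detectable, then for all attacks in $\At_\infty$ on both layers,
\begin{equation}
\|E(x_i(t)-x_i^*(t))\|\le c\varrho_ie^{-\alpha t},\qquad t\ge0.\label{eq:main}
\end{equation}
If $Ex_i$ is not strong$^*$ detectable, no protocol defends it against $\At_\infty$.

\item[(ii)] \emph{Attacks within the envelope.} If $Ex_i$ is strongly detectable, then $E(x_i-x_i^*)=O(e^{-\alpha t})$ whenever $\gamma_i^a\in\At_\psi$ and all other attacks are in $\At_\infty$. The implied constant may depend on $\gamma_i^a$, $x_i(0)$ and the leaders' initial states. If $Ex_i$ is not strongly detectable, no protocol defends it even against $\At_1$.

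\item[(iii)] \emph{Privacy.} The design is $\epsilon$-private with $\epsilon=(2N+M)/\varsigma$.
\end{itemize}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

This solves Problem~\ref{prob}. The network size enters only the privacy level, and $\varsigma$ can be increased without changing \eqref{eq:main}. For the containment problem of \cite{wang25} we obtain the following.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:graph}--\ref{as:reg} hold, and suppose that each follower measures at least its output, that is, $\ker C_i^m\subseteq\ker C_i$. Then there are $c,\alpha>0$ such that, for all initial states, all attacks in $\At_\infty$, all $i\in\F$ and all $t\ge0$,
\[
\operatorname{dist}\big(y_i,\operatorname{Co}(Y_\Ld)\big)+\|e^s_{y_i}\|\le c\,e^{-\alpha t}\max_{j\in\F}\varrho_j.
\]
If $C_i^m=I$, the same bound holds for $\|x_i-x_i^*\|$.
\end{corollary}

\begin{proof}
A linear function of $y_i^m$ is strong$^*$ detectable by definition. Apply \eqref{eq:main} and \eqref{eq:es}.
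\end{proof}

With full state measurement, the local filters can be dispensed with. Every controller state in the network is then under attack.

\begin{proposition}\label{prop:static}
Let Assumptions~\ref{as:graph}--\ref{as:reg} hold and let $C^m=I$ for a given follower. Let $P$ solve $\bar A^\top P+P\bar A=-I$, and replace \eqref{eq:u}--\eqref{eq:ghat} by
\[
u=Kx+H\zeta-\beta(\|\sigma\|)\sigma,\quad \sigma=\varphi(t)B^\top P(x-\Pi\zeta).
\]
Then there are $c,\alpha>0$ such that, for all initial states and all attacks in $\At_\infty$, the solution is global and
\[
\|x(t)-x^*(t)\|\le c\varrho\,(1+t^{-1/2})e^{-\alpha t},\qquad t>0.
\]
Theorem~\ref{thm}(iii) remains valid.
\end{proposition}

The proof is in the Appendix.

\begin{remark}\label{rem:limits}
Theorem~\ref{thm} does not assert that all signals are bounded. Inputs and filter states must be free to grow with the attack. If some $b_k$ has a zero in $\operatorname{Re}s\ge0$, then \eqref{eq:ghat} contains a filter that is not stable. Variables that are not strongly detectable may then diverge, even without an attack. When the internal state matters, the sensors should be chosen by applying the theorem with $E=I$.
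\end{remark}

\section{Worked Examples}

The examples below are analytic. They show that every case of Theorem~\ref{thm} occurs. In this section, subscripts on $x$ and $y$ denote components.

\begin{example}
Followers 5 and 6 in the simulation of \cite{wang25} have $A=\diag(-1,-2,-3)$ and
\[
B=\begin{bmatrix}1&0\\0&1\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&-1\\0&1&1\end{bmatrix}.
\]
Suppose that they measure only $y$. Every smooth $y$ is produced by some trajectory, and
\[
x_3=\tfrac12(\dot y_1+y_1),\qquad x_1=y_1+x_3,\qquad x_2=y_2-x_3.
\]
So the state is strongly detectable. The choice $y_1=\sin(t^2)/(1+t)$, $y_2=0$ shows that it is not strong$^*$ detectable. Our protocol contains the output under every attack in $\At_\infty$, and recovers the whole state under every attack in $\At_\psi$. No protocol defends the whole state against $\At_\infty$.
\end{example}

\begin{example}
The gap can affect containment itself. Consider
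\[
\dot x_1=x_2,\qquad \dot x_2=u+\gamma^a,
\]
with measured position $y^m=x_1$ and contained velocity $y=x_2$. Let $S=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $R=C$, so that $\Pi=I$ and $\Gamma=[-1\ \ 0]$. The velocity is strongly detectable but not strong$^*$ detectable. Containment is therefore possible for each envelope, however fast, but no single protocol works for all envelopes.

With $J=[2\ \ 1]^\top$ we have $G=(s+1)^{-2}$, and we may take $U=V=1$. The compensation is $\hat\gamma=\ddot p_2+2\dot p_2+p_2$, where $\dot p_1$ and $\dot p_2$ are given by \eqref{eq:casc} and
\[
\ddot p_2=\Theta_t(t,p_1-p_2)+\Theta_v(t,p_1-p_2)(\dot p_1-\dot p_2).
\]
\end{example}

\begin{example}
Keep the same plant and $S$, but let $y^m=y=x_2-x_1$ and $R=C$. The input $e^t$ and the state $x=(e^t,e^t)^\top$ give $y^m\equiv0$. Hence no protocol defends the state even against $\At_1$. Corollary~\ref{cor} still gives output containment against $\At_\infty$, subject to Remark~\ref{rem:limits}.
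\end{example}

\section{Conclusion}

For known linear followers on a leader-rooted signed digraph, we have characterized the variables that can be defended against unbounded FDI on the actuators and observers. Strong detectability is the exact condition when a growth envelope is prescribed, and strong$^*$ detectability is the exact condition when none is. One fully-distributed protocol attains both limits with exponential convergence, and pre-shared keys make its messages differentially private. The analysis is in continuous time, with exact measurements and unconstrained inputs. Sampling, saturation and corrupted messages are not covered.

\appendix

Below, $c$ denotes constants that depend only on the graph, the system and design matrices, and $E$. The follower index is omitted when only one follower is involved.

\subsection*{A. The observer layer}

Let $\delta_i=\zeta_i-\zeta_i^*$. Since $\dot\zeta_i^*=S\zeta_i^*$, the stacked variables satisfy
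\begin{equation}
\xi=-(\Phi\otimes I)\delta,\qquad
\dot\delta=(I\otimes S)\delta+\beta(\varphi\xi)+\gamma^{OL}.\label{eq:delta}
\end{equation}

\begin{lemma}\label{lem:obs}
For every $\delta(0)$ and every $\gamma^{OL}\in\At_\infty$, system \eqref{eq:delta} has a unique global solution, and $\|\delta(t)\|\le c/\varphi(t)$ for $t>0$.
\end{lemma}

\begin{proof}
Put $\sigma=\varphi\xi$, and let $\sigma_{ik}$ be the $k$th component of $\sigma_i$. The domain $\{|\sigma_{ik}|<1\text{ for all }i,k\}$ is relatively open in $(t,\delta)$ and contains all points with $t=0$. On it, the right-hand side is measurable in $t$, locally bounded and locally Lipschitz in $\delta$. So there is a unique maximal solution, on some interval $[0,T)$. It satisfies $\|\delta\|\le c/\varphi$, because $\Phi$ is nonsingular.

Suppose $T<\infty$. We have
\[
\dot\sigma=\frac{\dot\varphi}{\varphi}\sigma+(I\otimes S)\sigma-\varphi\,(\Phi\otimes I)(\mu+\gamma^{OL}).
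\]
Write $\mu^k=(\mu_{ik})_{i\in\F}$. There is a finite $c_T>0$ such that, on $[T/2,T)$,
\[
|\dot\sigma_{ik}/\varphi+(\Phi\mu^k)_i|\le c_T.
\]
The function $Y=\max_{i,k}|\mu_{ik}|/\pi_i$ is locally Lipschitz there. At almost every time with $Y>c_T$, its derivative equals that of a maximizing term. Lemma~\ref{lem:graph}(b) then gives
\[
\dot Y=\frac{\beta'(\sigma_{ik})}{\pi_i}\sgn(\mu_{ik})\dot\sigma_{ik}
\le-\frac{\beta'(\sigma_{ik})\varphi}{\pi_i}(Y-c_T)\le0.
\]
Hence $Y\le\max\{Y(T/2),c_T\}$. All $|\sigma_{ik}|$ therefore stay away from $1$, and $\delta$ stays bounded. This contradicts maximality.
\end{proof}

\subsection*{B. Proof of Lemma~\ref{lem:casc}}

(a) For the first stage put $v=\eta-p_1$, so that
\begin{equation}
\dot v=\dot\eta-Lv-\beta(e^tv),\qquad v(0)=0.\label{eq:stage}
\end{equation}
The function $\sigma=e^t|v|<1$ satisfies $\dot\sigma\le1+e^t(|\dot\eta|-\beta(\sigma))$. On a bounded interval, this is negative whenever $\beta(\sigma)>1+\operatorname{ess\,sup}|\dot\eta|$. So $\sigma$ stays away from $1$ on bounded intervals, and the unique solution is global. The output $p_1$ is $C^1$ with $p_1(0)=0$, so the argument applies to the next stage. Adding the $\rho$ stage errors proves (a).

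(b) Suppose that $j<\rho$ and $p_\rho^{(j)}=F_j(t,p_{\rho-j},\dots,p_\rho)$, with $F_j$ smooth and $F_j(t,0)=0$. This holds for $j=0$. The chain rule gives the same statement for $j+1$, with
\[
F_{j+1}=\frac{\partial F_j}{\partial t}+\sum_{m=\rho-j}^{\rho}\frac{\partial F_j}{\partial p_m}\,\Theta(t,p_{m-1}-p_m).
\]
All of $p_0,\dots,p_\rho$ vanish at $t=0$, which proves (b).

(c) Sums and products of moderate signals are moderate. We use the following comparison fact for a locally Lipschitz function $v$:
\begin{equation}
\begin{gathered}
\text{if }\partial|v|\le-L|v|+f\text{ for large $t$, with $f$ moderate,}\\
\text{then $Lv$ is moderate.}
\end{gathered}\label{eq:comp}
\end{equation}
To see this, choose $t_1$ beyond which the inequality holds and $\dot L/L\le L/2$. Then $Z=L|v|$ satisfies $\dot Z\le-L(Z/2-f)$. Since $f\le c_\tau L^\tau$ and $L$ is nondecreasing, $Z(t)\le\max\{Z(t_1),2c_\tau L(t)^\tau\}$ for $t\ge t_1$. This proves \eqref{eq:comp}.

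The barrier term in \eqref{eq:stage} can only decrease $|v|$, so \eqref{eq:comp} applies with $f=|\dot\eta|$. Hence $v=O(L^{-1/2})$ and $e^tv\to0$. The barrier term therefore vanishes for all large $t$.

Since $\Theta$ is smooth, \eqref{eq:stage} gives $v\in W^{\rho,\infty}_{\rm loc}$. For large $t$ and $j<\rho$, differentiation yields
\[
\partial v^{(j)}=-Lv^{(j)}+\eta^{(j+1)}-\sum_{m<j}\binom jm\frac{L^{(j-m)}}{L}\,Lv^{(m)}.
\]
By \eqref{eq:comp} and induction on $j$, the signal $Lv^{(j)}$ is moderate for each $j<\rho$. In particular, $v^{(j)}=O(L^{-1/2})=O(e^{-t})$. The equation for $j=\rho-1$ shows that $v^{(\rho)}$ is moderate as well.

Thus $p_1=\eta-v$ satisfies the hypotheses of (c). Repeating the argument along the cascade and adding the stage errors completes the proof. \hfill$\blacksquare$

\subsection*{C. Algebraic form of the detectability conditions}

For every column index $k$ of $V$, put
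\[
T_k=E(sI-A_0)^{-1}BV\ek,
\]
and for $k\le q$ put $f_k=T_k/b_k$. Consider the condition
\begin{equation}
T_k=0\ \text{ for }k>q,\qquad f_k\text{ is stable for }k\le q.\label{eq:D}
\end{equation}
Suppose that it holds. Since $T_k$ is strictly proper,
\[
f_k=\sum_{j<\rho_k}f_{kj}s^j+\tilde f_k,
\]
with constant vectors $f_{kj}$ and a stable, strictly proper $\tilde f_k$.

For $w\in\At_\infty$, define $x^w$ and $z=(z_1,\dots,z_q)^\top$ by
\begin{equation}
\begin{gathered}
\dot x^w=A_0x^w+Bw,\qquad x^w(0)=0,\\
z_k=(b_k\ek^\top V^{-1})[w].
\end{gathered}\label{eq:z}
\end{equation}
Then $z_k^{(j)}=(s^jb_k\ek^\top V^{-1})[w]$ for $j\le\rho_k$, and $Ex^w=\sum_k(T_k\ek^\top V^{-1})[w]$. Hence \eqref{eq:smith} and \eqref{eq:D} give
\begin{align}
C^mx^w&=U^{-1}\big[(z^\top,0)^\top\big],\label{eq:Cz}\\
Ex^w&=\sum_{k\le q}\Big(\sum_{j<\rho_k}f_{kj}z_k^{(j)}+\tilde f_k[z_k]\Big).\label{eq:Ez}
\end{align}
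Moreover, let $p\in C^{\rho_k}$ have $p^{(j)}(0)=0$ for $j<\rho_k$. Then
\begin{equation}
w=(V\ek\hat b_k^{-1})\big[(\partial+1)^{\rho_k}p\big]\quad\text{gives}\quad z=\ek p.\label{eq:inv}
\end{equation}

Criteria of the following kind belong to the theory of unknown-input observers \cite{hautus83,dle25,dar26}. We include a proof because we need the explicit signals.

\begin{lemma}\label{lem:alg}
(a) $Ex$ is strongly detectable if and only if \eqref{eq:D} holds. If \eqref{eq:D} fails, some trajectory of $\dot x=Ax+Bw$ has $w\in\At_1$, $C^mx\equiv0$ and $Ex\not\to0$.

(b) $Ex$ is strong$^*$ detectable if and only if \eqref{eq:D} holds and every $f_k$ is proper. If \eqref{eq:D} holds and some $f_k$ is improper, there are continuous inputs $w_h$, $0<h\le1$, such that, as $h\to0$,
\begin{equation}
\max_{[0,h]}\|C^mx^{w_h}\|=O(\sqrt h),\quad \max_{[0,h]}\|Ex^{w_h}\|\to\infty.\label{eq:pulse}
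\end{equation}
\end{lemma}

\begin{proof}
\emph{Sufficiency.} Assume \eqref{eq:D}. Any trajectory of $\dot x=Ax+Bw$ splits as $x=x^w+\chi$, where
\[
\dot\chi=A_0\chi+JC^mx,\qquad \chi(0)=x(0).
\]
If $C^mx\equiv0$, then $C^mx^w=-C^me^{A_0t}x(0)$. By \eqref{eq:Cz}, $z$ is an output of an autonomous stable linear system. So $z$ and all its derivatives tend to zero, and \eqref{eq:Ez} gives $Ex\to0$.

If only $C^mx\to0$, we still have $\chi\to0$ and $z\to0$. When all $f_k$ are proper, \eqref{eq:Ez} contains no derivatives, and again $Ex\to0$.

\emph{Necessity in (a).} Suppose that \eqref{eq:D} fails, and put $b_k=0$ for $k>q$. There are $k$, an integer $m\ge0$ and a point $\lambda$ with $\operatorname{Re}\lambda\ge0$ at which $T_k$ vanishes to order exactly $m$, while $b_k$ vanishes to higher order. Let $X(s)=(sI-A_0)^{-1}BV(s)\ek$, and define
\[
(x(t),w(t))=\frac{d^m}{ds^m}\Big(\big(X(s),V(s)\ek\big)e^{st}\Big)\Big|_{s=\lambda}.
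\]
Then $\dot x=A_0x+Bw$. By \eqref{eq:smith}, $C^mX$ vanishes at $\lambda$ to order greater than $m$. So $C^mx\equiv0$, and hence $\dot x=Ax+Bw$. On the other hand, $Ex=T_k^{(m)}(\lambda)e^{\lambda t}\not\to0$. The real or the imaginary part is the required trajectory.

\emph{Necessity in (b).} By (a), we may assume that \eqref{eq:D} holds and that some $f_k$ is improper. Let $j\ge1$ be the largest index with $f_{kj}\ne0$. Fix a nonzero $\theta\in C_c^\infty(0,1)$ and put $\theta_h(t)=\sqrt h\,\theta(t/h)$. Let $w_h$ be the input \eqref{eq:inv} with $p=\theta_h$. By \eqref{eq:Cz} and \eqref{eq:Ez}, $C^mx^{w_h}=O(\sqrt h)$ and
\[
Ex^{w_h}(t)=f_{kj}h^{1/2-j}\theta^{(j)}(t/h)+O(h^{3/2-j}),
\]
uniformly in $t$. This proves \eqref{eq:pulse}.

Now use $p(t)=\sum_{n\ge1}\theta_{1/n}(t-n)$ in \eqref{eq:inv}. The same formulas show that $C^mx^w\to0$ while $Ex^w$ is unbounded. Let $\dot\chi=\bar A\chi+JC^mx^w$ with $\chi(0)=0$, so that $\chi\to0$. Then $x=x^w+\chi$ solves $\dot x=Ax+B(w+K\chi)$ and violates strong$^*$ detectability.
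\end{proof}

\subsection*{D. Proof of Theorem~\ref{thm}}

\emph{Step 1: existence.} The OL does not depend on the CPL, and it is covered by Lemma~\ref{lem:obs}. Realize the filters in \eqref{eq:eta} and \eqref{eq:ghat} in state space, and treat $e^{-t}\nu(0)$ as one more state. The local closed loop is then an ordinary differential equation, locally Lipschitz in the state, on the open set where $|p_{k,j-1}-p_{k,j}|<e^{-t}$. It starts in this set because $\eta_k(0)=0$. So it has a unique maximal solution. This also shows that the design is a protocol in the sense of Definition~\ref{def:prot}.

Put $w=\gamma^a-\hat\gamma$. Equations \eqref{eq:fol}, \eqref{eq:u} and \eqref{eq:xhat} give $\partial(x-\hat x)=A_0(x-\hat x)+Bw$. Hence
\begin{equation}
x-\hat x=e^{A_0t}x(0)+x^w,\qquad \nu=C^m(x-\hat x).\label{eq:split}
\end{equation}
Substituting into \eqref{eq:eta} and using \eqref{eq:smith}, we find
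\begin{equation}
\begin{aligned}
\eta_k&=(b_k\ek^\top V^{-1})[\gamma^a]+n_k,\\
n_k&=\ek^\top U\big[C^m(e^{A_0t}-e^{-t}I)x(0)\big].
\end{aligned}\label{eq:eta2}
\end{equation}
The right-hand side does not involve $\hat\gamma$. It is locally Lipschitz on all of $[0,\infty)$, because $b_k$ is strictly proper. So the cascades coincide with the global solutions of Lemma~\ref{lem:casc}. All remaining states obey linear equations with locally bounded inputs. The solution is therefore global.

\emph{Step 2: estimates valid for every attack.} Assume \eqref{eq:D}. Choose $\alpha\in(0,1)$ so that the eigenvalues of $A_0$ and $\bar A$, and the poles of $U$, $U^{-1}$ and the $\tilde f_k$, have real parts less than $-\alpha$. Then
\begin{equation}
|n_k^{(j)}(t)|\le c\|x(0)\|e^{-\alpha t},\qquad 0\le j\le\rho_k.\label{eq:n}
\end{equation}
Let $z$ be defined by \eqref{eq:z} for $w=\gamma^a-\hat\gamma$. By Lemma~\ref{lem:casc}(b), formula \eqref{eq:inv} applies to each term of \eqref{eq:ghat}. Together with \eqref{eq:eta2}, it gives
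\begin{equation}
z_k=(\eta_k-p_{k,\rho_k})-n_k.\label{eq:key}
\end{equation}
Lemma~\ref{lem:casc}(a), \eqref{eq:n}, \eqref{eq:Cz} and \eqref{eq:split} now yield
\begin{equation}
\|z(t)\|+\|\nu(t)\|\le c\varrho e^{-\alpha t}.\label{eq:znu}
\end{equation}

Since $\bar A\Pi+BH=\Pi S$,
\[
\partial(\hat x-x^*)=\bar A(\hat x-x^*)+BH\delta+J\nu.
\]
We have $\|\hat x(0)-x^*(0)\|\le c\varrho$. Lemma~\ref{lem:obs} gives
\[
\int_0^\infty e^{\alpha t}\|\delta\|\,dt\le c\int_0^\infty t^{-1/2}e^{-(1-\alpha)t}\,dt<\infty.
\]
By variation of constants, $\|\hat x-x^*\|\le c\varrho e^{-\alpha t}$. Combining this with \eqref{eq:split}, \eqref{eq:Ez} and \eqref{eq:znu}, we obtain
\begin{equation}
\|E(x-x^*)\|\le c\varrho e^{-\alpha t}+\sum_{k\le q}\sum_{1\le j<\rho_k}\|f_{kj}\|\,|z_k^{(j)}|.\label{eq:final}
\end{equation}

\emph{Step 3: the positive parts of (i) and (ii).} If $Ex$ is strong$^*$ detectable, the sum in \eqref{eq:final} vanishes by Lemma~\ref{lem:alg}(b). This proves \eqref{eq:main}.

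Suppose that $Ex$ is strongly detectable and $\gamma^a\in\At_\psi$. Then \eqref{eq:D} holds, and $\gamma^a$ is moderate. Proper stable filters preserve moderateness, because $L$ is nondecreasing. By \eqref{eq:eta2} and \eqref{eq:n}, $\eta_k\in W^{\rho_k,\infty}_{\rm loc}$ and its derivatives up to order $\rho_k$ are moderate. Lemma~\ref{lem:casc}(c) and \eqref{eq:key} give $z_k^{(j)}=O(e^{-\alpha t})$ for $j<\rho_k$. Hence \eqref{eq:final} proves the estimate in (ii).

\emph{Step 4: the converse in (ii).} Suppose that $Ex_i$ is not strongly detectable, but some protocol defends it against $\At_1$ with bound $\bar b$. Take a global attack-free solution, and let $(x^\flat,w^\flat)$ be the trajectory from Lemma~\ref{lem:alg}(a).

For $\lambda>0$, replace $x_i$ by $x_i+\lambda x^\flat$ and set $\gamma_i^a=\lambda w^\flat$. No measurement changes, so this is again a solution, with the same $\omega$ and $u$. Applying the bound to both solutions gives
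\[
\lambda\limsup_{t\to\infty}\|Ex^\flat\|\le2\bar b\qquad\text{for all }\lambda>0.
\]
This contradicts $Ex^\flat\not\to0$.

\emph{Step 5: the converse in (i).} Suppose that $Ex_i$ is not strong$^*$ detectable, but some protocol defends it against $\At_\infty$. By Step 4, $Ex_i$ is strongly detectable, so the pulses \eqref{eq:pulse} are available. We construct an attack on actuator $i$ alone under which the error is unbounded. All other attacks are zero.

Assume that the attack and a solution have been defined on $[0,n]$. For $n=0$, take any initial state. Choose a number $h_0\in(0,1)$ and a closed ball $\mathcal B$ of positive radius centered at $(\omega(n),y^m(n))$, such that $[n,n+h_0]\times\mathcal B\subset\Omega$. For $0<h\le h_0$, continue the attack by
\[
\gamma_i^a(t)=w_h(t-n)\ \text{ on }(n,n+h],
\]
and by zero afterwards. Extend the solution, as Definition~\ref{def:prot} permits.

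Let $[n,t']$ be the largest initial part of $[n,n+h]$ on which $(\omega,y^m)$ stays in $\mathcal B$. On it, $\dot\omega$, $u$ and $y^m$ are bounded independently of $h$. The difference $\chi(t)=x_i(t)-x^{w_h}(t-n)$ satisfies
\[
\dot\chi=A_0\chi+Jy_i^m+Bu_i,\qquad \chi(n)=x_i(n).
\]
So $\chi$, $\omega$ and the states of the other followers change by $O(h)$ on $[n,t']$. By \eqref{eq:pulse}, $(\omega,y^m)$ changes by $O(\sqrt h)$. For small $h$ it stays in the interior of $\mathcal B$, and therefore $t'=n+h$. It follows that
\[
\max_{[n,n+h]}\|E(x_i-x_i^*)\|\ge\max_{[0,h]}\|Ex^{w_h}\|-O(1).
\]
Fix $h$ so small that the right-hand side exceeds $n$, and keep the attack and the solution on $[0,n+1]$.

Induction gives an attack that is bounded on each interval $[n,n+1]$, and so belongs to $\At_\infty$. It has a global solution with $\limsup\|E(x_i-x_i^*)\|=\infty$, a contradiction.

\emph{Step 6: privacy.} Let $Z$ be the random vector with the $2N+M$ blocks
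\[
\zeta_j(0)-\zeta_j^*(0),\qquad k_j+\zeta_j^*(0),\qquad k_r+x_r(0),
\]
where $j\in\F$ and $r\in\Ld$. The first $N$ blocks form $\delta(0)$. The messages \eqref{eq:mask} are
\[
\breve\zeta_j=\delta_j+e^{St}(k_j+\zeta_j^*(0)),\qquad \breve x_r=e^{St}(k_r+x_r(0)).
\]
System \eqref{eq:delta} involves neither the leaders' states nor the CPL. Its input $\gamma^{OL}$ is chosen from the messages and the eavesdropper's randomness. By uniqueness, the view is a measurable function of $Z$ and of that independent randomness. This function is the same for all leader initial states.

The coordinates of $Z$ are independent Laplace variables of scale $\varsigma$. By Lemma~\ref{lem:graph}(a), changing the leaders' initial states shifts the center of each block by at most $\Delta$ in the $1$-norm. The ratio of the two densities of $Z$ is therefore at most $\exp((2N+M)\Delta/\varsigma)$ everywhere. Integrating over the event $\{\mathcal V\in\mathcal O\}$ gives \eqref{eq:dp}. \hfill$\blacksquare$

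\subsection*{E. Proof of Proposition~\ref{prop:static}}

The OL is unchanged, so Lemma~\ref{lem:obs} and Step 6 apply. Consider the maximal solution in the domain $\|\sigma\|<1$, defined on $[0,T)$. The error $\varepsilon=x-x^*$ satisfies
\[
\dot\varepsilon=\bar A\varepsilon+B\big(H\delta+\gamma^a-\beta(\|\sigma\|)\sigma\big).
\]
The matrix $P$ is positive definite, so we can write $\varepsilon=\varepsilon_1+\varepsilon_2$ with $\varepsilon_1\in\im B$ and $B^\top P\varepsilon_2=0$. The map $B^\top P$ is injective on $\im B$, and
\[
B^\top P\varepsilon_1=\sigma/\varphi+B^\top P\Pi\delta.
\]
Hence $\|\varepsilon_1\|\le c/\varphi$. Since $\varepsilon_2^\top P$ annihilates $\im B$,
\[
\partial(\varepsilon_2^\top P\varepsilon_2)=2\varepsilon_2^\top P\bar A\varepsilon\le-\|\varepsilon_2\|^2+c\|\varepsilon_2\|/\varphi.
\]
So $Y=(\varepsilon_2^\top P\varepsilon_2)^{1/2}$ satisfies $\dot Y\le-\alpha Y+c/\varphi$ for some $\alpha\in(0,1)$. As $e^{\alpha t}/\varphi$ is integrable, $\|\varepsilon_2\|\le c\varrho e^{-\alpha t}$. This proves the stated bound on $(0,T)$.

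Suppose $T<\infty$. Then $x$, $\zeta$, $\dot\zeta$ and $\gamma^a$ are bounded on $[T/2,T)$, and on that interval
\[
\dot\sigma=-\varphi\,\beta(\|\sigma\|)B^\top PB\,\sigma+O(1).
\]
The vector $\sigma$ lies in $\im B^\top$, where $B^\top PB$ is positive definite. So $\|\sigma\|$ decreases whenever it is close enough to $1$, and it stays away from $1$. This contradicts maximality, and hence $T=\infty$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{zuo18} S. Zuo, Y. Song, F. L. Lewis, and A. Davoudi, ``Bipartite output containment of general linear heterogeneous multi-agent systems on signed digraphs,'' \emph{IET Control Theory Appl.}, vol. 12, 2018.
\bibitem{meng17} D. Meng, ``Bipartite containment tracking of signed networks,'' \emph{Automatica}, vol. 79, 2017.
\bibitem{wang25} Y. Wang, M. Rajabinezhad, Y. Zhang, and S. Zuo, ``Cyber-physical defense for heterogeneous multi-agent systems against exponentially unbounded attacks on signed digraphs,'' arXiv:2501.00990, 2025.
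\bibitem{nema26} M. Nematollahi, K. Khorasani, and N. Meskin, ``Resilient output containment under undisclosed leader dynamics and actuator attacks,'' arXiv:2606.27257, 2026.
\bibitem{irs02} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, 2002.
\bibitem{br17} C. P. Bechlioulis and G. A. Rovithakis, ``Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{lts22} J. G. Lee, S. Trenn, and H. Shim, ``Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling,'' extended version, arXiv:2012.14580.
\bibitem{irt07} A. Ilchmann, E. P. Ryan, and P. Townsend, ``Tracking with prescribed transient behavior for nonlinear systems of known relative degree,'' \emph{SIAM J. Control Optim.}, vol. 46, 2007.
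\bibitem{br18} T. Berger and T. Reis, ``The funnel pre-compensator,'' \emph{Int. J. Robust Nonlinear Control}, vol. 28, 2018.
\bibitem{lanza22} L. Lanza, ``Output feedback control with prescribed performance via funnel pre-compensator,'' arXiv:2202.06791, 2022.
\bibitem{sb26} J. Schaa and T. Berger, ``Funnel control with input filter for nonlinear systems with arbitrary relative degree,'' arXiv:2605.19777, 2026.
\bibitem{hautus83} M. L. J. Hautus, ``Strong detectability and observers,'' \emph{Linear Algebra Appl.}, vol. 50, 1983.
\bibitem{dle25} M. Di Loreto and D. \'Eb\'erard, ``On the existence of strong functional observer,'' arXiv:2502.03917, 2025.
\bibitem{dar26} M. Darouach, ``Strong functional observability and strong functional detectability: Applications to functional observer design for systems with unknown inputs,'' arXiv:2611.27296, 2026.
\bibitem{pdb13} F. Pasqualetti, F. D\"orfler, and F. Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
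\bibitem{teix15} A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, ``A secure control framework for resource-limited adversaries,'' \emph{Automatica}, vol. 51, 2015.
\bibitem{at26} S. C. Anand and A. M. H. Teixeira, ``Antagonistic control: Foundations, scalability and nonlinearity,'' arXiv:2608.22204, 2026.
\bibitem{willems82} J. C. Willems, ``Almost invariant subspaces: An approach to high gain feedback design, Part II: Almost conditionally invariant subspaces,'' \emph{IEEE Trans. Autom. Control}, vol. 27, 1982.
\bibitem{alt19} C. Altafini, ``A dynamical approach to privacy preserving average consensus,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{dwork06} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. Theory of Cryptography Conf.}, 2006.
\bibitem{noz17} E. Nozari, P. Tallapragada, and J. Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol. 81, 2017.
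\bibitem{ml26} M. Maithripala and Z. Lin, ``Privacy-preserving dynamic average consensus by masking reference signals,'' arXiv:2602.05803, 2026.
\bibitem{huang04} J. Huang, \emph{Nonlinear Output Regulation: Theory and Applications}. SIAM, 2004.
\bibitem{vid85} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.
\bibitem{ll12} A. Levant and M. Livne, ``Exact differentiation of signals with unbounded higher derivatives,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\end{thebibliography}

\end{document}
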